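\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Deterministic Truthful Chore Allocation with Surplus:\\ A Constant Approximation of the Maximin Share}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic truthful mechanisms, without payments, for allocating $m$ indivisible chores among $n$ agents with additive costs. The best known approximation of the \emph{maximin share (MMS)} is $O(\log(m/n))$, which for large $m$ is no better than the trivial ratio $n$. We show that a constant ratio is achievable once a small \emph{surplus} is allowed: every chore is still assigned, but some chores are assigned to more than one agent. Surplus is the counterpart for chores of leaving goods unallocated.

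Specifically, for all $n$, $m$, and $\eps\in(0,1/2]$, there is a deterministic truthful mechanism that uses at most $\eps m$ extra copies of chores and is $O(\log(1/\eps))$-MMS, where maximin shares refer to the original instance. The result is existential: the hidden absolute constant is very large, and we do not claim polynomial running time. For a heterogeneous divisible chore with piecewise-constant costs and rational breakpoints, we give an explicit deterministic mechanism that is truthful and envy-free, duplicates a $1/(n-1)$ fraction of the chore, and gives each agent at most $1/(n-1)$ of his total cost.
\end{abstract}

\section{Introduction}

When tasks are divided among agents who dislike them, a standard benchmark for fairness is the \emph{maximin share (MMS)} \cite{Bud11}. It is the cost that an agent can secure by splitting the tasks into $n$ bundles and taking the worst one. If costs are additive and public, every agent can be kept within $13/11$ times his maximin share \cite{HS23}. If costs are private, we also want the mechanism to be \emph{truthful}, and the known guarantees depend sharply on whether it may randomize.

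\paragraph{Deterministic Mechanisms.}
Giving all chores to one agent is truthful and $n$-MMS. For two agents, \cite{LTW+25} show that this is essentially optimal. They observe that swapping the two bundles turns truthful mechanisms for goods into truthful mechanisms for chores, and deduce from the characterization of \cite{ABCM17} that the best ratio is $2-1/\lfloor m/2\rfloor$. For more agents, the best known ratio is $O(\log(m/n))$, obtained by letting the agents pick their bundles one after another \cite{ALW19,ALW24}.

\paragraph{Randomized Mechanisms.}
If truthfulness is only required in expectation, every realized allocation can be made $1.97$-MMS \cite{LTWZ26}. This incentive guarantee relies on the agents being risk-neutral.

\paragraph{Wasteful Mechanisms.}
For divisible goods, discarding part of the resources is a well-known substitute for payments \cite{CGG13}. The swap of \cite{LTW+25} tells us what the corresponding tool for chores is: a good that neither agent receives becomes a chore that \emph{both} agents receive. Following \cite{ACG+23}, we call the extra copies \emph{surplus}. Surplus is available whenever a task can be done redundantly, as with reviews, inspections, or on-call shifts. Without incentives it is useless for approximating MMS, since deleting an extra copy hurts nobody. We therefore ask:

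\begin{quote}
\em Can a small surplus replace randomization? In particular, does it allow a deterministic truthful mechanism whose MMS ratio depends on neither $n$ nor $m$?
\end{quote}

\subsection{Our Contributions}

We answer the question affirmatively for additive costs.

We begin with a heterogeneous divisible chore, where the main idea is easiest to see. For piecewise-constant costs with rational breakpoints, we give a deterministic, truthful, and envy-free mechanism with surplus $1/(n-1)$, in which each agent bears at most $1/(n-1)$ of his total cost (Theorem~\ref{thm:cake}). Even with public costs, no guarantee below $1/n$ is possible.

Our main result concerns indivisible chores. For every $\eps\in(0,1/2]$, there is a deterministic truthful mechanism with surplus at most $\eps m$ that is $O(\log(1/\eps))$-MMS (Theorem~\ref{thm:main}). In fact, each agent receives either a single chore or a bundle that costs $O(\log(1/\eps))$ times his proportional share. To the best of our knowledge, no deterministic truthful mechanism with a constant ratio was previously known, with any amount of surplus. We do not settle whether a constant ratio is possible with no surplus at all. However, the theorem shows that a proof of impossibility would have to use the disjointness of the bundles.

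Our mechanisms let each agent choose from a menu that does not depend on his report. A typical menu contains \emph{work options}, which we want him to take, and $\Omega(n)$ disjoint \emph{escape options}, one of which must be cheap. The escape options guarantee fairness. The difficulty is to make all of them at least as costly as the work without looking at the agent's report. Random escape options tend to achieve this, but any fixed ones fail for some cost function.

We use three ideas. First, two teams can choose each other's random seeds so that, on every profile, at least one team receives a good seed (Lemma~\ref{lem:seed}). Second, an agent can pick many times without any incentive to lie if his offers come from a simulation in which he is absent. Third, to remove all dependence on $m$, we order the chores on a line and cut it repeatedly at the agents' medians. Since an interval has only two endpoints, most agents are irrelevant to the cuts around any given chore, and their menus can safely use these cuts.

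\subsection{Other Related Work}

\paragraph{Truthful Fair Division.}
For indivisible goods, deterministic truthful mechanisms guarantee only an $O(1/m)$ fraction of the maximin share if there are two agents and all goods are allocated \cite{ABCM17}. The same holds for $m\ge 2n$ if the mechanism is neutral and non-bossy \cite{BM25}. With truthfulness in expectation, a constant fraction is achievable \cite{MTW26}. In cake cutting, truthfulness and proportionality are incompatible for two agents with piecewise-constant valuations \cite{BST23}. Positive results use randomization \cite{MT10,CLPP13} or piecewise-uniform valuations \cite{CLPP13,BHS20,Fra22}. Surplus was introduced by \cite{ACG+23} to compute fair and efficient allocations when costs are public; see also \cite{Teh26}. That line of work keeps the number of copies below $n$, whereas our bound is $\eps m$. The opposite relaxation, in which some chores stay unassigned, is studied by \cite{MW26}.

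\paragraph{Techniques.}
The use of hat-guessing games to derandomize truthful mechanisms is due to \cite{AFG+05}. Theorem~\ref{thm:cake} combines the perfect partitions of \cite{CLPP13} with guessing along a fixed order of simplicity, as in \cite{HT08}. Lemma~\ref{lem:seed} combines the standard random construction of samplers (see \cite{Zuc97}) with a bipartite version of the random tournaments of \cite{Erd63}. The observation that few agents determine the cuts around a chore is a stable sample compression argument in the sense of \cite{BHMZ20}.

\section{Preliminaries}

Let $N=[n]$ be the set of agents. All mechanisms are deterministic and use no payments.

\subsection{Indivisible Chores}

Let $O=\{o_1,\dots,o_m\}$ be the set of chores. Each agent $i$ has an additive cost function $c_i:2^O\to\mathbb{R}_{\ge0}$. An \emph{allocation} $A=(A_1,\dots,A_n)$ consists of subsets of $O$, not necessarily disjoint, with $\bigcup_i A_i=O$. Its \emph{surplus} is $\sum_i|A_i|-m$. Agent $i$ bears the full cost $c_i(A_i)$, whether or not other agents hold the same chores.

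\begin{definition}[MMS]
The \emph{maximin share} of agent $i$ is $\MMS_i=\min_X\max_{j\in N}c_i(X_j)$, where $X$ ranges over the partitions of $O$ into $n$ bundles. An allocation $A$ is \emph{$\alpha$-MMS} if $c_i(A_i)\le\alpha\cdot\MMS_i$ for every $i\in N$.
\end{definition}

Note that $\MMS_i\ge c_i(O)/n$ and that $\MMS_i\ge c_i(o)$ for every $o\in O$.

\subsection{Heterogeneous Divisible Chores}

Here the chore is $[0,1]$, and $c_i(S)$ is the integral over $S$ of a non-negative piecewise-constant density with finitely many breakpoints, all of them rational. An allocation consists of finite unions of intervals $A_1,\dots,A_n$ that cover $[0,1]$. Its surplus is their total length minus $1$. It is \emph{envy-free (EF)} if $c_i(A_i)\le c_i(A_j)$ for all $i,j\in N$.

\subsection{Mechanisms}

A \emph{mechanism} $\calM$ maps each cost profile to an allocation, in which agent $i$ receives $\calM_i(c_1,\dots,c_n)$.

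\begin{definition}[Truthfulness]
A mechanism $\calM$ is \emph{truthful} if $c_i(\calM_i(c_i,c_{-i}))\le c_i(\calM_i(c_i',c_{-i}))$ for every cost profile, every agent $i$, and every cost function $c_i'$.
\end{definition}

A \emph{menu} for agent $i$ is a nonempty finite family of bundles that depends only on $c_{-i}$. A mechanism that gives every agent a cheapest bundle of his menu, according to his report, is truthful however ties are broken. All our mechanisms have this form.

\section{Heterogeneous Divisible Chores}

In this section, we give each agent a menu that is fine enough for the reports of all other agents. Only the agent with the most complicated report can then tell his options apart.

\begin{theorem}\label{thm:cake}
For $n\ge2$ agents with piecewise-constant costs and rational breakpoints, there exists a truthful and EF mechanism with surplus $1/(n-1)$ in which every agent $i$ has cost at most $c_i([0,1])/(n-1)$.
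\end{theorem}

\begin{proof}
Let the \emph{grid of level $t$} consist of the $t!$ equal subintervals of $[0,1]$. Each grid refines the earlier ones. Let $t_i$ be the least level on whose cells the density of agent $i$ is constant. Split every cell of level $t$ into $n-1$ equal parts, and let $P^t_r$ be the union of the $r$-th parts. Then
\begin{equation}\label{eq:perfect}
c_i(P^t_r)=\frac{c_i([0,1])}{n-1}\qquad\text{for all } t\ge t_i\text{ and } r\in[n-1].
\end{equation}
Order the agents by $t_i$, breaking ties by index, and let $j(i)$ be the highest agent other than $i$. Agent $i$ receives a cheapest one of the sets $P^{t}_1,\dots,P^{t}_{n-1}$ with $t=t_{j(i)}$. Ties are broken in favor of $P^t_r$, where $r$ is the position of $i$ in $N\setminus\{j(i)\}$. The menu does not depend on $c_i$, so the mechanism is truthful. The cost bound holds because the menu is a partition of $[0,1]$.

Let $j^*$ be the highest agent overall. Every $i\ne j^*$ has $j(i)=j^*$ and is indifferent among his options by \eqref{eq:perfect}. Hence these $n-1$ agents receive distinct sets, which partition $[0,1]$. The surplus is the length of the bundle of $j^*$, which is $1/(n-1)$. Finally, for $i\ne j$, the bundle of $j$ has level at least $t_i$. It therefore costs agent $i$ exactly $c_i([0,1])/(n-1)$, which proves EF.
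\end{proof}

\section{Indivisible Chores}

The previous proof needs an unlimited supply of finer grids, which indivisible chores do not offer. In this section, we show that a constant ratio is nevertheless achievable.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $n$, $m$, and $\eps\in(0,1/2]$. For indivisible chores with additive costs, there exists a deterministic truthful mechanism with surplus at most $\eps m$ in which every agent $i$ receives either a single chore or a bundle of cost at most $C\ln(1/\eps)\cdot c_i(O)/n$. In particular, the mechanism is $O(\log(1/\eps))$-MMS.
\end{theorem}

We make no attempt to optimize constants. Randomness is used only to prove the existence of certain tables, which are fixed before any report is seen.

Throughout, $k$ is an integer that is at least a sufficiently large absolute constant $k_0$, and $O(\cdot)$ hides absolute constants. An \emph{interval} is a nonempty set of consecutive chores. A \emph{block} is an interval that is a singleton or has at most $m/k^3$ chores. When a set of blocks is used as a bundle, we identify it with its union.

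\begin{definition}[Stage]
A \emph{stage} is a procedure for a fixed set of agents. Its input is a set $\calB$ of $\ell$ disjoint blocks. It gives each of its agents $i$ a cheapest bundle $A_i$ of a menu determined by $\calB$ and the reports of the other agents of the stage. We require that $c_i(A_i)\le 2c_i(O)/k$ for every $i$ and that $\sum_i|A_i|=O(m)$. A block of $\calB$ is \emph{left} if it is not contained in $\bigcup_iA_i$.
\end{definition}

We use three kinds of stages. The first reduces a huge number of blocks to $O(k\log k)$, and the second reduces this number to $O(k)$.

\begin{lemma}\label{lem:sample}
Let $K$ be a positive integer. There is a stage with $O(k)$ agents that leaves at most $36K+2\ell k^{-1/3}$ blocks whenever $K\ge 4\cdot10^5\,k\ln\ell$, and at most $36K$ blocks whenever $K\ge4\cdot10^9\,k^3\ln\ell$.
\end{lemma}

\begin{lemma}\label{lem:pick}
There is a stage with $O(k)$ agents that leaves at most $10^7k$ blocks whenever $\ell\le2\cdot10^8\,k\ln k$.
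\end{lemma}

The third kind removes the last blocks, provided that they avoid certain marked chores. Let $D=(2\cdot10^7+1)k$ and $q=\lfloor k^{1/4}\rfloor$. A \emph{pool} is a set of $8D$ agents.

\begin{lemma}\label{lem:ring}
Every pool $P$ can be assigned a set $Z(P)$ of at most $(8D+1)^D$ chores, called its \emph{marks} and determined by the reports of $P$ alone, such that the following holds. For any two disjoint pools $P_1,P_2$, there is a stage with agents $P_1\cup P_2$ that, given $\ell\le10^7k$ non-singleton blocks, leaves at most $3\ell/q$ blocks that are disjoint from $Z(P_1)\cup Z(P_2)$. It leaves no such block if $\ell\le q$.
\end{lemma}

The lemmas are proved in Sections~\ref{sec:sample}--\ref{sec:ring}, using a common tool from Section~\ref{sec:seed}. We first derive the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We build a \emph{core mechanism} with $O(k)$ agents whose bundles have total size $O(m)$, and then reduce its surplus.

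\paragraph{The core mechanism.}
There are three disjoint groups of agents, each of which contains ten disjoint pools. Let $Z_a$ consist of the marks of the ten pools of group $a$, together with all chores whose index is a multiple of $\lceil m/k^3\rceil$.

Let $\{a,b,c\}=\{1,2,3\}$. The initial blocks of group $a$ are the singletons in $Z_b\cup Z_c$ and the maximal intervals of $O\setminus(Z_b\cup Z_c)$. These blocks partition $O$ and do not depend on the reports of group $a$. Their number $\ell$ satisfies $\ln\ell=O(k\ln k)$, regardless of $m$. Group $a$ runs the following steps, using new agents for every stage and passing on the blocks that are left.
\begin{enumerate}
\item Apply Lemma~\ref{lem:sample} with $K=k^5$. At most $36k^5\le k^6$ blocks are left.
\item Apply Lemma~\ref{lem:sample} sixteen times with $K=\lceil2.4\cdot10^6\,k\ln k\rceil$. The number of blocks left is at most $72K+2^{16}k^{6-16/3}\le2\cdot10^8\,k\ln k$.
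\item Apply Lemma~\ref{lem:pick}. At most $10^7k$ blocks are left.
\item Give the remaining singleton blocks to $10^7k$ reserved agents, at most one to each.
\item Apply Lemma~\ref{lem:ring} five times, using two of the ten pools each time. Each application passes on only those blocks that are left and avoid the marks of its two pools. The fourth passes on at most $3^4\cdot10^7k/q^4\le q$ blocks, so the fifth passes on none.
\end{enumerate}
The input of a stage depends only on the reports of the other groups and of earlier stages of the same group. The same is true of the bundles in Step~4. Hence no agent influences his own menu, and the core mechanism is truthful. Each agent $i$ receives a single chore or has cost at most $2c_i(O)/k$.

\paragraph{Coverage.}
By construction, group $a$ covers each of its initial blocks that is a singleton or is disjoint from $Z_a$. Fix a chore $o$. If $o\in Z_b$ for some $b$, then $\{o\}$ is an initial block of the other two groups, so $o$ is covered. Otherwise, let $J$ be the maximal interval that contains $o$ and avoids $Z_1\cup Z_2\cup Z_3$. At most two chores are adjacent to $J$, so we can name the groups $a,b,c$ in such a way that these chores lie in $Z_b\cup Z_c$. Then $J$ is an initial block of group $a$ and is disjoint from $Z_a$. Again, $o$ is covered.

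\paragraph{Reducing the surplus.}
Let $C'$ be an absolute constant such that the core mechanism uses at most $C'k$ agents and its bundles have total size at most $C'm$. Set $w=\lceil\ln(C'/\eps)\rceil$ and $k=\lfloor n/(w+C')\rfloor$. If $k<k_0$, then $n=O(\ln(1/\eps))$, and it suffices to give all chores to agent $1$.

Otherwise, $wk$ agents first pick in turn, as in \cite{ALW19}. When the set of remaining chores is $R$, the next agent takes a cheapest subset of $R$ of size $\lceil|R|/k\rceil$. This subset has at most one chore if $|R|\le k$, and costs him at most $2c_i(O)/k$ otherwise. Afterwards, at most $e^{-w}m\le\eps m/C'$ chores remain. We run the core mechanism on these chores with new agents, and unused agents receive nothing. The resulting mechanism is truthful and has surplus at most $\eps m$. Since $2/k=O(\ln(1/\eps)/n)$, the theorem follows.
\end{proof}

\subsection{Exchanging Seeds}\label{sec:seed}

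Each stage is obtained from a randomized procedure. The next lemma lets two teams supply each other's randomness, so that no agent influences the seed of his own team.

Consider a finite probability space of \emph{seeds} and a finite set $\calR$ of \emph{requirements}, each of which is \emph{violated} by some set of seeds. For a distribution $\mu$ on $\calR$, a seed is \emph{$\delta$-good for $\mu$} if the requirements that it violates have total $\mu$-probability at most $\delta$.

\begin{lemma}\label{lem:seed}
Let $L,\lambda>0$ and $\delta\in(0,1)$ satisfy $\lambda^2\ge40L/\delta$. Suppose that $|\calR|\le e^L$ and that every requirement is violated by a random seed with probability at most $e^{-\lambda}$. Then there are maps $\phi_1,\phi_2$ from distributions on $\calR$ to seeds such that, for all $\mu_1$ and $\mu_2$,
\[
\phi_1(\mu_2)\text{ is $\delta$-good for }\mu_1\qquad\text{or}\qquad\phi_2(\mu_1)\text{ is $\delta$-good for }\mu_2.
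\]
\end{lemma}

\begin{proof}
If $\lambda>L$, then some seed violates no requirement, and we are done. So assume that $\lambda\le L$, which implies $\lambda\ge40$.

Draw $Q=\lfloor e^{\lambda/2}\rfloor$ independent seeds $\omega_1,\dots,\omega_Q$, and let $a=\lceil3L/\lambda\rceil\le4L/\lambda$. The probability that some requirement is violated by $a$ or more of them is at most $e^LQ^ae^{-\lambda a}\le e^{-L/2}<1$. Fix an outcome in which this does not happen. Let $I(\mu)\subseteq[Q]$ consist of the indices of the seeds that are not $\delta$-good for $\mu$. By double counting, $|I(\mu)|\le a/\delta\le\lambda/10$ for every $\mu$.

Let $b=\lfloor\lambda/10\rfloor$, and fill a $Q\times Q$ matrix with independent uniform entries from $\{1,2\}$. We want two properties: for every $b$ columns, some row has only $1$'s in these columns; and for every $b$ rows, some column has only $2$'s in these rows. The probability that either fails is at most
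\[
2Q^b(1-2^{-b})^Q\le2\exp\bigl(\lambda^2/20-e^{0.4\lambda}\bigr)<1 .
\]
Fix a matrix with both properties. Let $\phi_1(\mu_2)=\omega_x$, where row $x$ has only $1$'s in the columns $I(\mu_2)$. Let $\phi_2(\mu_1)=\omega_y$, where column $y$ has only $2$'s in the rows $I(\mu_1)$. If both $x\in I(\mu_1)$ and $y\in I(\mu_2)$, then entry $(x,y)$ equals both $2$ and $1$, which is impossible.
\end{proof}

When we say that two disjoint sets of agents \emph{exchange seeds}, we mean that each set defines a distribution from its reports and the input blocks, and that the two sets use the seeds $\phi_1(\mu_2)$ and $\phi_2(\mu_1)$, respectively. Blocks are numbered from left to right and team members by index, so the maps can be fixed in advance for each $\ell$. Ties in an agent's ranking of the blocks are always broken by index.

We need one more convention. To \emph{offer $k$ disjoint sets of chores as escapes} means to add to the menu those among them that have at most $2m/k$ chores. At least $k/2$ sets qualify, so the cheapest one costs agent $i$ at most $2c_i(O)/k$. Moreover, the escapes taken by $O(k)$ agents have total size $O(m)$.

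\subsection{Proof of Lemma~\ref{lem:sample}}\label{sec:sample}

We may assume that $\ell>K\ge4\cdot10^5k\ln\ell$, since otherwise there is nothing to prove and the stage assigns nothing. Let $h=144k$ and $s=4h$. We use four teams of $s$ agents, arranged in two pairs.

\paragraph{The procedure of a team.}
A team uses a coloring $f:\calB\to[h]$, whose color classes we call \emph{shares}, and a coloring $g_i:\calB\to[k]$ for each member $i$. Initially, all shares are \emph{open}. The members choose in order. Agent $i$ is offered the color classes of $g_i$ as escapes. His work options are obtained by taking an open share and deleting at most $K/(4k)$ of its blocks. Ties are broken in favor of work, and taking a work option closes the corresponding share.

The colorings will depend only on the reports of other teams. Since the work bundles within a team are disjoint, this procedure defines a stage.

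\paragraph{Truncated costs.}
Let $H_i$ consist of the $K$ costliest blocks for agent $i$, and let $\theta_i$ be the cost of the cheapest of them. Let $u_i$ be the uniform distribution on $H_i$. Write
\[
\min\{c_i(B),\theta_i\}=W_i\cdot p_i(B)\qquad\text{for all }B\in\calB,
\]
where $p_i$ is a distribution on $\calB$. If $\theta_i=0$, we take $W_i=0$ and $p_i=u_i$. In both cases $p_i(B)\le1/K$ for every $B$. Every distribution with this property is a mixture of uniform distributions on $K$-element subsets of $\calB$, since these are the vertices of the corresponding polytope. We fix one such mixture for each such distribution.

\paragraph{Making the escapes costly.}
A $K$-element set $X\subseteq\calB$ is \emph{unbalanced} for $g_i$ if some color appears on fewer than $K/(2k)$ of its elements. By the Chernoff bound, this has probability at most $ke^{-K/(8k)}\le e^{-K/(16k)}$ for a uniformly random $g_i$.

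Let a seed be a uniformly random tuple $(g_1,\dots,g_s)$. Let a requirement be a tuple $(X_1,\dots,X_s)$ of $K$-element sets, which is violated if $X_i$ is unbalanced for $g_i$ for at least $s/16$ indices $i$. The probability of a violation is at most $2^se^{-sK/(256k)}\le e^{-K}$. Lemma~\ref{lem:seed} applies with $\lambda=K$, $L=sK\ln\ell$, and $\delta=1/16$, because $K\ge640\,s\ln\ell$.

The two teams of each pair exchange seeds, where the distribution of a team is the product of the mixtures representing its $p_i$'s. In each pair, some team receives a good seed. For this team, the expected number of unbalanced $X_i$ is at most $s/16+s/16=s/8$. Hence at least $3s/4$ of its members $i$ have $X_i$ unbalanced with probability at most $1/2$. For such a member, every color class of $g_i$ has $p_i$-probability at least $1/(4k)$, and so
\begin{equation}\label{eq:escape}
\text{every escape costs agent $i$ at least } W_i/(4k).
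\end{equation}

\paragraph{Making the work cheap.}
For a distribution $p$ on $\calB$, define its \emph{excess} as
\[
\mathrm{ex}_f(p)=\sum_{r\in[h]}\max\{0,\;p(f^{-1}(r))-2/h\}.
\]
This is a convex function of $p$ with values in $[0,1]$. Set $\delta=(160\ln\ell/K)^{1/3}\le(2500k)^{-1/3}$.

Let a seed be a uniformly random $f$. Let a requirement be a $K$-element set $X$, which is violated if the uniform distribution on $X$ has excess greater than $\delta$. In that case, there is a nonempty $J\subseteq[h]$ such that $Y_J=|X\cap f^{-1}(J)|$ exceeds $2|J|K/h+\delta K$. Since $\mathbb{E}[2^{Y_J}]\le e^{|J|K/h}$, Markov's inequality bounds the probability of a violation by
\[
2^{-\delta K}\sum_{J\ne\emptyset}(e/4)^{|J|K/h}
=2^{-\delta K}\Bigl(\bigl(1+(e/4)^{K/h}\bigr)^h-1\Bigr)\le e^{-\delta K/2}.
\]
Thus Lemma~\ref{lem:seed} applies with $\lambda=\delta K/2$ and $L=K\ln\ell$.

This time the two \emph{pairs} exchange seeds, and both teams of a pair use the same $f$. The distribution of a pair is the mixture representing
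\[
p=\frac13\,u+\frac1{6s}\sum_{i\text{ in the pair}}(p_i+u_i),
\]
where $u$ is uniform on $\calB$. Some pair receives a good seed, and for this pair $\mathrm{ex}_f(p)\le2\delta$ by convexity. From now on, consider a team in this pair whose seed $(g_1,\dots,g_s)$ is good as well.

\paragraph{Counting the blocks that are left.}
Call a share $S$ \emph{heavy} if $p(S)>3/h$. A heavy share satisfies $p(S)\le3(p(S)-2/h)$, so the heavy shares have total $p$-probability at most $6\delta$. Since $p\ge u/3$, they contain at most $18\delta\ell\le2\ell k^{-1/3}$ blocks. If $K\ge4\cdot10^9k^3\ln\ell$, then $2\delta\le1/h$, and no share is heavy.

Let $S$ be a share that is not heavy. The sum of $p_i(S)+u_i(S)$ over the team is at most $18s/h$. So at least $s/2$ members satisfy $p_i(S)+u_i(S)\le36/h=1/(4k)$. For such a member,
\[
|S\cap H_i|\le K/(4k)\qquad\text{and}\qquad c_i(S\setminus H_i)\le W_i\,p_i(S)\le W_i/(4k).
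\]
At least $s/4=h$ of these members also satisfy \eqref{eq:escape}. If $S$ stayed open until the end, each of these $h$ members would take a work option and close a different share. This is impossible, as there are only $h-1$ other shares. Hence all shares that are not heavy get closed, and at most $hK/(4k)=36K$ of their blocks are left. \qed

\subsection{Proof of Lemma~\ref{lem:pick}}\label{sec:pick}

We may assume that $10^7k<\ell\le2\cdot10^8k\ln k$. We use two teams of $s=20k$ agents. Let $x=\lceil\ell/s\rceil=O(\ln k)$ and $\Gamma=\lceil k^{0.3}\rceil$. Within a team, the \emph{turns} $\tau=1,\dots,\ell$ belong to the members in cyclic order, so each member has at most $x$ turns. A seed consists of the following independent objects for each turn $\tau$:
\begin{itemize}
\item a \emph{sample} $V_\tau\subseteq\calB$, formed by $\Gamma$ independent uniform draws, and
\item a uniformly random partition $\Pi_\tau$ of $[10k]$ into $k$ parts of size $10$.
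\end{itemize}

\paragraph{Simulated runs.}
At turn $\tau$, order the blocks as follows: first those in $V_\tau$, by increasing cost for the owner of the turn, and then all others, by index. The \emph{full run} starts with $R_1=\calB$ and obtains $R_{\tau+1}$ by removing the first block of $R_\tau$ in this order. The \emph{run without $i$} defines sets $R^i_\tau$ in the same way, except that nothing is removed at the turns of agent $i$. We have
\begin{equation}\label{eq:ghost}
R_\tau\subseteq R^i_\tau\qquad\text{and}\qquad|R^i_\tau\setminus R_\tau|\le x .
\end{equation}
The inclusion holds by induction: if the first block of $R^i_\tau$ belongs to $R_\tau$, then it is also the first block of $R_\tau$. The difference in size equals the number of skipped turns.

\paragraph{The menus.}
For each turn $\tau\le\ell-s$ of agent $i$, we define two sets of blocks.
\begin{itemize}
\item $E_\tau$ consists of the blocks of $V_\tau\cap R^i_\tau$ that lie in no earlier sample of agent $i$.
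\item $U_\tau$ consists of the first $10k$ blocks that are removed at the turns $\tau+1,\dots,\tau+s-1$ of the run without $i$ and lie in no sample of agent $i$. There are at least $s-1-x\Gamma\ge10k$ candidates.
\end{itemize}
Note that $U_\tau\subseteq R^i_\tau$. The partition $\Pi_\tau$ splits $U_\tau$ into $k$ parts of ten blocks, which play the role of escapes. For each of his turns $\tau\le\ell-s$, agent $i$ must select one block of $E_\tau$ or one part of $U_\tau$. His menu consists of all resulting unions, and it does not depend on his report.

The sets $E_\tau$ and $U_\tau$ of agent $i$ are pairwise disjoint. Hence a cheapest bundle is obtained by minimizing separately at each turn. We break ties in favor of single blocks, and then by index. His cost is at most $\sum_\tau c_i(U_\tau)/k\le c_i(O)/k$. The bundles of a team have total size at most $10\ell\max\{1,m/k^3\}=O(m)$, since $\ell\le\min\{m,k^3\}$. So this defines a stage.

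\paragraph{Most turns follow the full run.}
Fix a turn $\tau\le\ell-s$ with owner $i$. Let $G_\tau$ consist of his $\lceil k^{0.8}\rceil$ cheapest blocks in $R_\tau$. We say that the turn \emph{fails} if
\begin{enumerate}
\item[(a)] $V_\tau$ misses $G_\tau$, meets $R^i_\tau\setminus R_\tau$, or meets an earlier sample of agent $i$; or
\item[(b)] some part of $U_\tau$ is contained in $G_\tau\cup(R^i_\tau\setminus R_\tau)$.
\end{enumerate}
Suppose that the turn does not fail. Then $E_\tau=V_\tau\cap R_\tau$. The block removed in the full run is therefore the cheapest block of $E_\tau$, and it lies in $G_\tau$. Every part of $U_\tau$ contains a block of $R_\tau\setminus G_\tau$, which is at least as costly. Hence agent $i$ really receives the block removed in the full run.

Conditioned on the earlier samples, by \eqref{eq:ghost}, event (a) has probability at most
\[
\exp(-k^{0.8}\Gamma/\ell)+\Gamma(x+x\Gamma)/\ell\le k^{-1/3}.
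\]
Conditioned on all samples, the events (b) are independent across turns, and each has probability at most
\[
k\left(\frac{\lceil k^{0.8}\rceil+x}{10k}\right)^{10}\le k^{-1/3}.
\]
Let $t=4\cdot10^6k$. Since $\ell/t=O(\ln k)$, the probability that at least $2t$ turns fail is at most
\[
2\binom{\ell}{t}k^{-t/3}\le2\,(e\ell/t)^t\,k^{-t/3}\le k^{-t/5}.
\]

\paragraph{Choosing the seeds.}
Whether a turn fails depends only on the seed and on the members' rankings of the blocks. Let a requirement be a tuple of $s$ rankings, which is violated if at least $2t$ turns fail. There are at most $e^{s\ell\ln\ell}\le e^L$ requirements, where $L=8\cdot10^9k^2\ln^2k$. For $\lambda=(t/5)\ln k$ we have $\lambda^2=80L$, so Lemma~\ref{lem:seed} applies with $\delta=1/2$.

The two teams exchange seeds, each using the point mass on its reported rankings. In one of the teams, fewer than $2t$ turns fail. The full run removes every block, so at most $s+2t\le10^7k$ blocks are left. \qed

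\subsection{Proof of Lemma~\ref{lem:ring}}\label{sec:ring}

Let $s=8D$ be the size of a pool. If $\ell=0$, the stage assigns nothing, so assume that $\ell\ge1$.

\paragraph{The median tree.}
The \emph{median} of agent $i$ in an interval $J$ is the first chore of $J$ at which the cost of the prefix of $J$ reaches $c_i(J)/2$. The part of $J$ strictly before the median and the part strictly after it each cost him at most $c_i(J)/2$.

For a set $P$ of agents, define a tree of intervals with root $O$ as follows. The children of a node $J$ of depth less than $D$ are the maximal intervals obtained by deleting from $J$ the medians of all agents in $P$. Let $Z(P)$ be the set of all deleted medians. For a pool,
\[
|Z(P)|\le\sum_{t<D}s(s+1)^t\le(s+1)^D.
\]
A block is \emph{clear for $P$} if it is disjoint from $Z(P)$, or equivalently, if it is contained in a node of depth $D$. Such a block $B$ has a \emph{path} $O=J_0\supseteq J_1\supseteq\dots\supseteq J_D\supseteq B$ in the tree, and
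\begin{equation}\label{eq:halve}
c_i(J_{t+1})\le c_i(J_t)/2\qquad\text{for all }i\in P\text{ and }t<D .
\end{equation}

At most two chores of $J_t$ are adjacent to $J_{t+1}$, and each of them is the median of some agent. Choose one such agent for each of these chores and each $t$, and call the chosen agents the \emph{witnesses} of $B$. There are at most $2D=s/4$ witnesses. If $i$ is not a witness, then by induction on $t$, the same path appears in the tree of $P\setminus\{i\}$. Thus this path satisfies \eqref{eq:halve} for agent $i$ although it can be computed without his report.

\paragraph{The escapes.}
Fix a pool $P$ and $i\in P$. In the tree of $P\setminus\{i\}$, let $\calT_i$ be the union of the paths of the blocks of $\calB$ that are clear for $P\setminus\{i\}$. A node of $\calT_i$ is \emph{plain} if it has exactly one child in $\calT_i$. Its \emph{ring} is the node minus this child, and its \emph{color} is the number of its plain proper ancestors.

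The rings are pairwise disjoint. Indeed, two plain nodes are either disjoint, or one of them lies inside the only child of the other. For each color $0,\dots,k-1$, take the union of all rings of this color. We offer these $k$ disjoint, possibly empty, sets to agent $i$ as escapes.

Let $Y_i$ be the set of blocks that are clear for $P$ and do not have $i$ as a witness. We claim that
\begin{equation}\label{eq:ring}
\text{every escape costs agent $i$ at least }\ell\cdot c_i(B),\qquad\text{for every }B\in Y_i .
\end{equation}
To see this, note that the path $J_0,\dots,J_D$ of $B$ belongs to $\calT_i$. The tree $\calT_i$ has at most $\ell$ leaves, so at most $\ell-1$ of its nodes have several children. Hence the path has a plain node $J_t$ of each color $0,\dots,k-1$ with $t\le\ell+k-2$. By \eqref{eq:halve} and $D\ge2\ell+k$,
\[
c_i(J_t\setminus J_{t+1})\ge c_i(J_{t+1})\ge2^{D-t-1}c_i(J_D)\ge2^{\ell}c_i(B)\ge\ell\cdot c_i(B),
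\]
which proves \eqref{eq:ring}.

\paragraph{The work options.}
Let $\Delta=\lceil\ell/q\rceil$. A seed is a uniformly random vector of \emph{guesses} $\rho\in[q]^s$, with one guess for each member of the pool. The work options of agent $i$ are obtained by deleting at most $\rho_i\Delta-1$ blocks from $\calB$. Rank the blocks by decreasing cost for him. A cheapest work option deletes the first $\min\{\ell,\rho_i\Delta-1\}$ blocks of this ranking. He receives this option unless an escape is strictly cheaper.

No block is a singleton, so a work option has at most $\ell m/k^3=O(m/k^2)$ chores. The seed will depend only on the other pool, and hence this defines a stage.

Suppose that $Y_i\ne\emptyset$, and let $z_i$ be the smallest rank of a block in $Y_i$. We call $\rho_i^*=\lceil z_i/\Delta\rceil\in[q]$ the \emph{right guess} for agent $i$. It satisfies
\[
z_i-1\le\rho_i^*\Delta-1\le z_i+\Delta-2 .
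\]
Under the right guess, every block in his cheapest work option has rank at least $z_i$. By \eqref{eq:ring}, applied to the block of rank $z_i$, no escape is cheaper. He therefore receives this option, which contains all but at most $\Delta-1$ blocks of $Y_i$.

Every clear block belongs to $Y_i$ for at least $3s/4$ agents $i$. Call it \emph{neglected} if more than $s/2$ of these agents delete it under their right guesses. By double counting, at most $2(\Delta-1)$ blocks are neglected. Every other clear block is received by at least $s/4$ agents under their right guesses.

\paragraph{Choosing the seeds.}
Let a requirement be a partial map from $[s]$ to $[q]$ that is defined on at least $s/4$ positions. It is violated if $\rho$ agrees with it nowhere, which has probability at most $e^{-s/(4q)}$. Since $s\ge k\ge q^4$ and $k$ is large, Lemma~\ref{lem:seed} applies with
\[
\lambda=\frac{s}{4q},\qquad L=s\ln(q+1),\qquad\delta=\frac1{2q}.
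\]
Each clear block that is not neglected defines a requirement, namely the right guesses of the agents who receive it under these guesses. The block is covered unless its requirement is violated.

The two pools exchange seeds. The distribution of a pool is that of the requirement of a uniformly random block among those that are clear and not neglected. If there is no such block, the distribution is arbitrary. One of the pools receives a good seed, and the number of its clear blocks that are left is at most
\[
2(\Delta-1)+\frac{\ell}{2q}\le\frac{3\ell}{q}.
\]
If $\ell\le q$, then $\Delta=1$ and the left-hand side is less than $1$. Every block that avoids $Z(P_1)\cup Z(P_2)$ is clear for both pools, so the lemma follows. \qed

\end{document}
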